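# Incremental Facility Location with Arbitrary Costs: Ratio 20 and the Optimal Assignment Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Incremental Facility Location, demands are clustered as they arrive, and clusters may be merged but never split. Fotakis obtained a large constant performance ratio for uniform facility costs and asked for a substantially smaller one. We give a deterministic algorithm with ratio 20 for arbitrary facility costs. We also determine the best coefficient of the optimal assignment cost. A second deterministic algorithm pays $3+\varepsilon$ times that cost plus $\mathrm O_\varepsilon(1)$ times the optimal facility cost, and no algorithm, even a randomized one, achieves a coefficient below 3. For uniform costs and randomized algorithms, the threshold is 2. Both upper bounds rest on an exchange argument for the cheapest ways of covering the optimal facilities at different distance scales.

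## 1 Introduction

An incremental clustering algorithm [3] may coarsen its solution as new data arrive, but two points that share a cluster must stay together. We study the cost of this restriction for metric Facility Location.

An instance of *Incremental Facility Location* consists of a metric space $(M,d)$ and a known finite set $\mathcal F\subseteq M$ of *candidates*. A facility at $x\in\mathcal F$ costs $f_x>0$. The costs are *uniform* if $\mathcal F=M$ and all $f_x$ have the same value $f$. Demands are revealed in sequence, and each must be assigned to a facility immediately. The algorithm may open facilities. It may also *merge* one facility into another, which closes the former and transfers all its demands to the latter. The cost of a solution is the cost of its open facilities plus the distance from each demand to its assigned facility. Facilities that share a location are paid for separately.

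An algorithm has *performance ratio* $c$ if its cost is always at most $c$ times the offline optimum for the demands seen so far. More finely, it has an *$(a,b)$-guarantee* if its cost is at most $a\,\mathrm{Fac}^*+b\,\mathrm{Asg}^*$ for every offline solution with facility cost $\mathrm{Fac}^*$ and assignment cost $\mathrm{Asg}^*$. We call $b$ the *assignment factor*. For randomized algorithms, we consider the expected cost on each fixed sequence.

**Comparison to Online Algorithms and Algorithms with Recourse.** If facilities can never close, the optimal ratio is $\Theta(\log n/\log\log n)$ for $n$ demands [15, 5]. If demands can be reassigned individually, small constants are possible [4, 10]. In particular, Guo et al. [10] achieve $1+\sqrt2+\varepsilon$ with logarithmic amortized recourse. The randomized memoryless algorithm of [7] has ratios below 14 for uniform costs and below 49 for arbitrary costs, where each demand is charged its distance to the nearest open facility. These guarantees allow clusters to be split, so they do not carry over to our problem.

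**Previous Work.** Fotakis [6, Theorem 1] proved that a constant performance ratio is achievable for uniform costs. Even the refined bounds stated in the conference version of [6] give an $(a,b)$-guarantee with $a>10^4$ and $b>3000$. Reducing the constants is posed there as an open problem. The survey [8] covers subsequent work. Guo et al. [10] cite it for a ratio of 48, as the best known before their paper for algorithms that may revise their solution. We know of no previous constant ratio for arbitrary costs when clusters cannot be split, and of no tight bound on the assignment factor.

**Related Work on Facility Location.** The offline problem admits a 1.488-approximation [13] and is hard to approximate below 1.463 [9]; see [11] for recent work on this threshold. Moseley et al. [16] study online $k$-Median with irrevocable cluster labels. The problem called incremental facility location in [1] is a different one, in which all demands are known in advance.

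**Contribution.** We present a deterministic polynomial-time algorithm with performance ratio 20 for arbitrary facility costs (Theorem 1). A second algorithm, built on the first, has assignment factor $3+\varepsilon$. For uniform costs, its randomized version has assignment factor $2+\varepsilon$ (Theorem 2). Neither 3 nor 2 can be improved, whatever the running time and the constant coefficient of $\mathrm{Fac}^*$ (Theorem 3). Our algorithms examine all candidates, whereas the algorithm of [6] needs only the demand locations.

We borrow nested merge balls and the configuration distance from [6]. Our density radii are variants of those of Mettu and Plaxton [14] and Bădoiu et al. [2], and our sampling rule follows Meyerson [15]. The lower bound is inspired by the hidden colorings of Halldórsson and Szegedy [12]. The main new ingredients are an exchange argument (Lemma 3), which replaces the hierarchical decomposition of [5, 6], and the merge test of Section 3.

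**Notation.** Demands are numbered $1,\dots,n$ in order of arrival, and $d(j,p)$ is the distance from demand $j$ to a point $p$. For a set $X$, we write $f(X)=\sum_{x\in X}f_x$ and $d(p,X)=\min_{x\in X}d(p,x)$. We also write $z_+=\max\{z,0\}$.

We fix an arbitrary offline solution $F^*\subseteq\mathcal F$ and call its elements *centers*. Let $c_j$ be a center nearest to $j$, and let $d_j^*=d(j,c_j)$. Thus $\mathrm{Fac}^*=f(F^*)$ and $\mathrm{Asg}^*=\sum_jd_j^*$. Our algorithms do not know $n$, so it suffices to bound their cost after demand $n$.

## 2 An Incremental Algorithm for Arbitrary Facility Costs

The algorithm Nested Balls, or $\mathrm{NB}(\lambda)$, has a parameter $\lambda>0$. For a candidate $x$, define

$$\mathrm{Pot}_j(x,r)=\sum_{i\le j:\ d(i,x)\le r}\bigl(2r-d(i,x)\bigr),\qquad r_j(x)=\min\{r>0:\mathrm{Pot}_j(x,r)\ge\lambda f_x\}.$$

As a function of $r$, the potential is non-decreasing and right-continuous, and it grows from 0 to infinity. Hence the minimum exists. It can be computed by sorting the demands by their distance from $x$.

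The algorithm maintains a set $A$ of *anchors*. Each anchor $w$ is a candidate with a fixed radius $\rho_w$ and a cluster $C(w)$. The *configuration distance* of a point $p$ is

$$g(p)=\min_{w\in A}\{d(p,w)+3\rho_w\}.$$

Initially $A=\emptyset$ and $g=\infty$.

> For each new demand $j$:
>
> 1. Call a candidate $x$ *violated* if $g(x)>9r_j(x)$. If any candidate is violated, choose a violated $x$ with minimum $r_j(x)$ and make it an anchor with $\rho_x=r_j(x)$. Every older anchor $w$ with $d(w,x)+3\rho_x\le3\rho_w$ is *absorbed*: it leaves $A$, and its cluster is added to $C(x)$.
> 2. Add $j$ to the cluster $C$ of an anchor attaining $g(j)$.
> 3. Serve $C$ from a candidate $y$ minimizing $f_y+\sum_{i\in C}d(i,y)$.

**Fig. 1.** The algorithm Nested Balls – $\mathrm{NB}(\lambda)$.

Lemma 1 shows that $j$ joins the new anchor whenever one is created. Step 3 can therefore be carried out by opening one facility, assigning $j$ to it, and merging into it the facilities that served the rest of $C$. The rest of this section proves the following theorem.

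**Theorem 1.** *For arbitrary facility costs and every $\lambda>0$, the cost of $\mathrm{NB}(\lambda)$ is at most*

$$(5+92.4\,\lambda)\,\mathrm{Fac}^*+(13.8+1/\lambda)\,\mathrm{Asg}^*.$$

*In particular, $\mathrm{NB}(0.162)$ has performance ratio 20.*

**Preliminaries.** Let $g_j$ be the function $g$ after Step 1 for demand $j$. This function is 1-Lipschitz.

**Lemma 1.** *The following hold throughout the execution.*

*(a) If $x$ absorbs $w$, then $d(p,x)+3\rho_x\le d(p,w)+3\rho_w$ for every point $p$. Hence $g$ never increases.*

*(b) Every candidate $x$ satisfies $g_j(x)\le9r_j(x)$. If demand $j$ creates an anchor, then it joins that anchor.*

*(c) Distinct anchors $v,w\in A$ with $\rho_v\le\rho_w$ satisfy*

$$d(v,w)>\max\{9\rho_v-3\rho_w,\ 3\rho_w-3\rho_v\}\ge\rho_v+\rho_w.$$

*Proof.* Claim (a) follows from the triangle inequality.

We prove (b) by induction on $j$. Every violated candidate $y$ satisfies $d(j,y)\le r_j(y)$. For $j=1$, this follows from the definition of the radius. For $j>1$, the inductive hypothesis gives $r_j(y)<r_{j-1}(y)$, so $j$ must contribute to $\mathrm{Pot}_j(y,r_j(y))$.

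Let $x$ be the new anchor. Every violated $y$ then has $d(x,y)\le\rho_x+r_j(y)$, and so $g_j(y)\le5r_j(y)$. The other candidates remain unviolated by (a). Moreover, $d(j,x)+3\rho_x\le4\rho_x$, whereas $g_{j-1}(j)>8\rho_x$. Thus $j$ joins $x$.

For (c), suppose first that $v$ is the younger anchor. The two lower bounds on $d(v,w)$ hold because $v$ was violated and did not absorb $w$. If $w$ is the younger anchor, then $d(v,w)>9\rho_w-3\rho_v$, which implies both bounds. Their average with weights $1/3$ and $2/3$ is $\rho_v+\rho_w$. □

**Facility Cost.** Consider the final anchors, and let $h_w=d(w,F^*)$. An anchor $w$ is *near* if $h_w\le2\rho_w$, and *far* otherwise. Its *target* $\tau(w)$ is a nearest center if $w$ is near, and $w$ itself if $w$ is far. For $j\in C(w)$, let $D_j=d(j,\tau(w))$. Since every cluster is served from its best location,

$$\mathrm{cost}(\mathrm{NB})\le\sum_{w\in A}f_{\tau(w)}+\sum_jD_j. \tag{1}$$

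**Lemma 2.** *The final anchors satisfy*

$$\sum_{w\text{ far}}\frac{h_w}{2\rho_w}\,\lambda f_w\le\mathrm{Asg}^*\qquad\text{and}\qquad\sum_{w\in A}f_{\tau(w)}\le5\,\mathrm{Fac}^*+\mathrm{Asg}^*/\lambda.$$

*Proof.* If $w$ is far and $d(j,w)\le\rho_w$, then

$$d_j^*\ge h_w-d(j,w)\ge\frac{h_w}{2\rho_w}\bigl(2\rho_w-d(j,w)\bigr).$$

We have $\mathrm{Pot}_n(w,\rho_w)\ge\lambda f_w$, and the balls of radius $\rho_w$ around the anchors are disjoint by Lemma 1(c). Summing over these balls proves the first inequality. In particular, the far anchors cost at most $\mathrm{Asg}^*/\lambda$.

Let $v,w$ be near anchors with the same target and $\rho_v\le\rho_w$. Then $d(v,w)\le2\rho_v+2\rho_w$, so Lemma 1(c) gives $7/5<\rho_w/\rho_v<5$. Since $(7/5)^5>5$, each center is the target of at most five anchors. □

**Covers.** Let $Y$ be a nonempty set of candidates. An *$s$-cover* of $Y$ is a set $U$ of candidates with $d(y,U)\le s$ for all $y\in Y$. Let $V(s)$ be the minimum cost of an $s$-cover. The function $V$ is non-increasing and takes values in $[0,f(Y)]$. For every $K\ge1$, it satisfies

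$$\int_0^\infty\bigl(V(s)-V(Ks)\bigr)\frac{ds}{s}\le f(Y)\ln K. \tag{2}$$

Indeed, the integral over $[a,b]$ equals $\int_a^{Ka}V(s)\frac{ds}s-\int_b^{Kb}V(s)\frac{ds}s$.

A point of $U$ is *$R$-isolated* if no other point of $U$ lies within distance $R$ of it.

**Lemma 3.** *Let $U$ be a cheapest $s$-cover, let $N$ be the set of its points that are not $R$-isolated, and let $I\subseteq U\setminus N$. For each $x\in I$, let $z(x)$ be a candidate within distance $R$ of $x$. Then*

$$\tfrac12f(N)+\sum_{x\in I}\bigl(f_x-f_{z(x)}\bigr)_+\le V(s)-V(s+R).$$

*Proof.* Join two points of $N$ if their distance is at most $R$. This graph has no isolated vertex. Split $N$ into a maximal independent set and its complement. Every vertex then has a neighbor in the other part. Delete the more expensive part from $U$, and replace each $x\in I$ by $z(x)$ if the latter is cheaper. The resulting set is an $(s+R)$-cover, and its cost is lower by at least the left-hand side. □

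**Assignment Cost.** Many demands in a small region cannot all be served from afar, because they would create an anchor. This limits the excess cost of each region at each distance scale. It remains to sum over the scales. A distant target is either another center, in which case the cover becomes cheaper at a somewhat larger scale, or a far anchor, which Lemma 2 pays for.

Formally, let $e_j=(D_j-d_j^*)/10$. Demand $j$ is *active* at level $t>0$ if

$$d_j^*\le t\qquad\text{and}\qquad t<e_j\le3t.$$

Its *charge* is

$$Q_j=\int_{\{t:\ j\text{ is active at }t\}}(2.1\,t-d_j^*)\,\frac{dt}{t}.$$

The next lemma is a short calculation, given in Section A.1.

**Lemma 4.** *Every demand satisfies $D_j\le\frac{50}{7}Q_j+11.41\,d_j^*$.*

We bound the charges one level at a time, using covers of $Y=F^*$.

**Lemma 5.** *For every $t>0$,*

$$\sum_{j\text{ active at }t}(2.1\,t-d_j^*)\le2\lambda\bigl(V(0.1\,t)-V(64.3\,t)\bigr)+\sum_{\substack{z\text{ far}\\9.8t\le h_z\le32t}}\frac{3.3\,t}{3.3\,t+\rho_z}\,\lambda f_z.$$

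*Proof.* Let $U$ be a cheapest $0.1t$-cover, and let $r=1.1t$ and $R=64.2t$. Place each active demand $j$ in a group $S_x$, where $x\in U$ and $d(c_j,x)\le0.1t$. Then $d(j,x)\le r$ and $2.1t-d_j^*\le2r-d(j,x)$. It therefore suffices to bound the sum of the quantities

$$q_x=\sum_{i\in S_x}\bigl(2r-d(i,x)\bigr).$$

Fix a nonempty group $S_x$. Let $j$ be its last demand, and let $w$ be the final anchor of $j$. By Lemma 1(a), $g_j(j)\ge d(j,w)+3\rho_w\ge D_j$. Lemma 1(b) now gives

$$9r_j(x)\ge g_j(j)-d(j,x)\ge10e_j-0.1t>9r. \tag{3}$$

Hence $q_x\le\mathrm{Pot}_j(x,r)<\lambda f_x$. We use this bound when $x$ is not $R$-isolated.

Suppose that $x$ is $R$-isolated. Write $\tau=\tau(w)$, and let $c$ be a center nearest to $\tau$. Since $j$ is active,

$$10t<D_j-d_j^*\le d(c_j,\tau)\le D_j+d_j^*\le32t.$$

Thus $d(c,c_j)\le64t$. A point of $U$ covering $c$ lies within distance $R$ of $x$, so it must be $x$. It follows that $d(c,c_j)\le0.2t$, and therefore

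$$9.8t<d(\tau,F^*)\le32t.$$

In particular, $\tau$ is not a center, so $w$ is far and $\tau=w$. Set $z(x)=w$. Since $d(x,z(x))\le32.1t=R/2$, different isolated points receive different anchors.

Because $w$ is far, we have $g_j(j)\ge D_j+3\rho_w$. Thus (3) strengthens to $r_j(x)>r'$, where $r'=r+\rho_w/3$. Using $2r-d(i,x)\le\frac r{r'}\bigl(2r'-d(i,x)\bigr)$, we obtain

$$q_x\le\frac r{r'}\,\mathrm{Pot}_j(x,r')\le\frac r{r'}\,\lambda f_x\le\lambda(f_x-f_w)_++\frac{3.3\,t}{3.3\,t+\rho_w}\,\lambda f_w.$$

Summing over the groups and applying Lemma 3 proves the claim. □

**The Proof of Theorem 1.** We integrate Lemma 5 against $dt/t$. For a far anchor with $h=h_z$ and $\rho=\rho_z$, the substitution $t=hv$ and the inequality $h>2\rho$ give

$$\int_{h/32}^{h/9.8}\frac{3.3\,dt}{3.3\,t+\rho}\le\frac h{2\rho}\int_{1/32}^{1/9.8}\frac{6.6\,dv}{1+6.6\,v}=\frac h{2\rho}\ln\frac{1+6.6/9.8}{1+6.6/32}<0.33\,\frac h{2\rho}.$$

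By (2) and Lemma 2,

$$\sum_jQ_j\le2\lambda\ln(643)\,\mathrm{Fac}^*+0.33\,\mathrm{Asg}^*.$$

Together with (1) and Lemmas 2 and 4, this yields

$$\mathrm{cost}(\mathrm{NB})\le\Bigl(5+\tfrac{100}7\lambda\ln643\Bigr)\mathrm{Fac}^*+\Bigl(\tfrac1\lambda+11.41+\tfrac{50}7\cdot0.33\Bigr)\mathrm{Asg}^*.$$

Finally, $\frac{100}7\ln643<92.4$ and $11.41+\frac{50}7\cdot0.33<13.8$. For $\lambda=0.162$, both coefficients in the theorem are below 20. □

## 3 An Incremental Algorithm with the Optimal Assignment Factor

The algorithm Delegation, or $\mathrm{DEL}(\varepsilon)$, first serves each demand from a nearby site. It merges a site's facility into that of an anchor only when the total loss is small. Fix $0<\varepsilon\le1/3$, and let

$$\Lambda=\varepsilon^{-3},\qquad\lambda=\varepsilon^{-6},\qquad L=9\lambda/\Lambda+4.$$

**Anchors.** Anchors are created and absorbed by Step 1 of $\mathrm{NB}(\lambda)$, which does not depend on the assignment of demands. Each anchor $v$ now has a facility at a cheapest candidate $p(v)$ within distance $2\rho_v$ of it. When $v$ is absorbed, this facility is merged into that of the absorbing anchor. Since $f_{p(v)}\le f_{\tau(v)}$, Lemma 2 gives

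$$\sum_{v\in A}f_{p(v)}\le5\,\mathrm{Fac}^*+\mathrm{Asg}^*/\lambda. \tag{4}$$

**Scales.** A *scale* is an integer power of $1+\varepsilon$. Each demand $j$ receives a scale $s_j$ on arrival, as follows. Let

$$T_j(x,s)=\{j\}\cup\{i<j:\ d(i,x)\le s<s_i\}.$$

Then $s_j$ is the smallest scale $s$ for which some candidate $x$ satisfies $d(j,x)\le s$ and $s\,|T_j(x,s)|\ge\Lambda f_x$. Let $x_j$ be such a candidate, and let $T_j=T_j(x_j,s_j)$.

Every candidate $x$ and scale $s$ satisfy

$$s\cdot|\{i:\ d(i,x)\le s<s_i\}|<\Lambda f_x. \tag{5}$$

Otherwise, the last demand in this set would have received a scale of at most $s$.

**Sites.** A *site* $w$ has a location, a scale $s$, and a *range* $a_w$. The range is $3s$ for *regular* sites and $2s$ for *sampled* sites. Only the randomized version for uniform costs uses sampled sites. In that version, every pair $(i,s)$ of a demand and a scale is *marked* independently with probability $\min\{1,s/(\varepsilon\Lambda f)\}$. Marks are drawn when first needed.

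The members of a site are either *resident* or *delegated*. Residents use the site's own facility, which is open only while there are residents. Delegated members use the facilities of anchors.

For a delegated member $i$, let $v_i$ be its current anchor. For all residents $i$ of $w$, let $v_i$ be one common anchor attaining $g(w)$. In both cases, let

$$b_i=d(i,v_i)+3\rho_{v_i}.$$

> For each new demand $j$:
>
> 1. Update the anchors and their facilities. Compute $s=s_j$, $x_j$ and $T_j$.
> 2. If no regular site of scale $s$ lies within distance $3s$ of $j$, create one at $x_j$ and call $T_j$ its *support*. Select a regular site of scale $s$ within distance $3s$ of $j$.
> 3. *(Randomized version only.)* If $(i,s)$ is marked for some $i\in T_j$, select instead the sampled site $(i,s)$. It has scale $s$, is located at demand $i$, and is created when first selected.
> 4. Make $j$ a resident of the selected site.
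> 5. For each site $w$ with residents, test whether $\sum_i(b_i-a_w)\le f_w$, where the sum is over all its members. If so, merge its facility into that of the residents' common anchor. The residents become delegated.

**Fig. 2.** The algorithm Delegation – $\mathrm{DEL}(\varepsilon)$.

The algorithm opens at most two facilities per demand. Its running time is polynomial in the input size and $1/\varepsilon$.

**Theorem 2.** *For arbitrary facility costs, the deterministic version of $\mathrm{DEL}(\varepsilon)$ has cost at most*

$$\mathrm O\bigl(\varepsilon^{-4}\log(1/\varepsilon)\bigr)\,\mathrm{Fac}^*+\bigl(3+\mathrm O(\varepsilon)\bigr)\,\mathrm{Asg}^*.$$

*For uniform costs, the randomized version satisfies the same bound in expectation, with 2 in place of 3.*

**Preliminaries.** For the analysis, attach a new point $\hat v$ to each final anchor $v$ by an edge of length $3\rho_v$, and extend the metric by shortest paths. Treat $\hat v$ as a candidate of cost $f_{p(v)}$. Since $d(i,\hat v)\ge d(i,p(v))$ for every demand $i$, inequality (5) also holds for $\hat v$.

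In the final configuration, $b_i=d(i,\hat v_i)$. Let $Y=F^*\cup\{\hat v:v\in A\}$. By (4),

$$f(Y)\le6\,\mathrm{Fac}^*+\varepsilon^6\mathrm{Asg}^*. \tag{6}$$

Let $\mathrm{cost}(w)$ be the assignment cost of the members of site $w$, plus $f_w$ if its facility is open.

**Lemma 6.** *Let $w$ be a site of scale $s$ with member set $S$. Then $d(w,\hat v_i)\le Ls$ for all $i\in S$, and*

$$\mathrm{cost}(w)\le\min\Bigl\{a_w|S|+2f_w,\ \ 2\sum_{i\in S}b_i\Bigr\}.$$

*Proof.* Let $j$ be the first member of $w$. For $r\ge s$, we have $\mathrm{Pot}_j(x_j,r)\ge r|T_j|$. Hence $r_j(x_j)\le(\lambda/\Lambda)s$. Since $d(w,x_j)\le4s$, Lemma 1 gives $g(w)\le Ls$ from then on. This proves the first claim for residents. For a delegated member, the bound held when it was delegated, and Lemma 1(a) preserves it.

A resident pays at most $a_w$, and a delegated member $i$ pays at most $b_i$. Let $H$ be the set of delegated members. The inequality $\sum_{i\in H}(b_i-a_w)\le f_w$ holds after each successful test. It persists because $b_i$ never increases for $i\in H$. This gives the first bound on the cost.

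The second bound is immediate if there are no residents. Otherwise the last test failed, so $a_w|S|+f_w<\sum_{i\in S}b_i$. Thus the residents and the facility together cost at most $\sum_{i\in S}b_i$, and so do the delegated members. □

**Exposed Pairs.** A pair $(i,\sigma)$ of a demand and a scale is *exposed* if:

- $d_i^*\le(1-\varepsilon)\sigma$ and $\sigma<s_i$; and
- some $y\in Y$ satisfies $\varepsilon\sigma/2\le d(c_i,y)\le2L\sigma$.

Let $Q$ be the sum of $\sigma$ over all exposed pairs.

**Lemma 7.** $Q=\mathrm O\bigl(\varepsilon^{-4}\log(1/\varepsilon)\bigr)f(Y)$.

*Proof.* Fix $\sigma$, and let $U$ be a cheapest $(\varepsilon\sigma/5)$-cover of $Y$. For an exposed pair $(i,\sigma)$, let $x\in U$ cover $c_i$. Then $d(i,x)\le\sigma<s_i$. The point $y$ in the definition is covered by a different point of $U$, which lies within distance $3L\sigma$ of $x$. Hence $x$ is not $3L\sigma$-isolated.

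By (5) and Lemma 3, scale $\sigma$ contributes at most $2\Lambda\bigl(V(\varepsilon\sigma/5)-V(4L\sigma)\bigr)$ to $Q$. The sum over all scales telescopes to at most $2\Lambda\lceil\log_{1+\varepsilon}(20L/\varepsilon)\rceil f(Y)$. □

**Pure and Mixed Sites.** Let $\delta_i=(b_i-d_i^*)_+$. A site of scale $s$ is *pure* if all its members satisfy $\delta_i\le\varepsilon s$, and *mixed* otherwise.

**Lemma 8.** *The sum of $\delta_i$ over the members of pure sites is at most $4\varepsilon\,\mathrm{Asg}^*+Q$.*

*Proof.* It suffices to consider members with $\delta_i>4\varepsilon d_i^*$. Let $\sigma$ be the largest scale not exceeding $\delta_i/(2\varepsilon)$. Then

$$\sigma\le s_i/2,\qquad d_i^*<\tfrac{1+\varepsilon}2\sigma\le(1-\varepsilon)\sigma,\qquad2\varepsilon\sigma\le\delta_i\le\sigma.$$

Also, $\delta_i\le d(c_i,\hat v_i)\le2d_i^*+\delta_i\le3\sigma$. Thus $(i,\sigma)$ is exposed, and its contribution to $Q$ is at least $\delta_i$. □

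Let $\kappa=(1+\varepsilon)/(1-\varepsilon)$. Let $P$ consist of the pairs $(i,s)$ of a demand and a scale such that $s<\kappa d_i^*$ or $(i,s/(1+\varepsilon))$ is exposed. The set $P$ does not depend on the random marks. Summing a geometric series for each demand gives

$$\sum_{(i,s)\in P}s\le3\,\mathrm{Asg}^*/\varepsilon+2Q. \tag{7}$$

**Lemma 9.** *Let $w$ be a mixed site of scale $s$. If a demand $i$ satisfies $d(i,w)\le3s$ and $s_i\ge s$, then $(i,s)\in P$.*

*Proof.* Let $j$ be a member of $w$ with $\delta_j>\varepsilon s$. By Lemma 6, $d_j^*<b_j\le(L+3)s$. The points $c_j,\hat v_j\in Y$ therefore lie within distance $(L+6)s$ of $w$, and they are more than $\varepsilon s$ apart.

We may assume that $s\ge\kappa d_i^*$. Let $\sigma=s/(1+\varepsilon)$. Then $d_i^*\le(1-\varepsilon)\sigma$, $\sigma<s_i$, and $d(c_i,w)\le4s$. One of $c_j,\hat v_j$ is at distance more than $\varepsilon s/2$ from $c_i$. Both are within distance $(L+10)s\le2L\sigma$ of $c_i$. Hence $(i,\sigma)$ is exposed. □

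**The Proof of Theorem 2.** By Lemmas 6 and 8, the pure sites cost at most twice the sum of $d_i^*$ over their members, plus $8\varepsilon\,\mathrm{Asg}^*+2Q$.

For mixed sites, we use the bound $a_w|S|+2f_w$. Write the range of the site of demand $i$ as $\varphi_is_i$, where $\varphi_i\in\{2,3\}$. If this site is mixed, then $(i,s_i)\in P$ by Lemma 9. So either $\varphi_is_i\le\kappa\varphi_id_i^*$, or $\varphi_is_i\le4\sigma$ for an exposed pair $(i,\sigma)$. The terms of the second kind total at most $4Q$.

It remains to bound the values $f_w$ of the mixed sites. A regular site of scale $s$ with support $T$ has $f_w\le s|T|/\Lambda$. Regular sites of scale $s$ are more than $2s$ apart, so their supports are disjoint. If the site is mixed, then $(i,s)\in P$ for all $i\in T$, by Lemma 9. Thus the regular mixed sites contribute at most $\Lambda^{-1}\sum_{(i,s)\in P}s$.

A mixed sampled site is itself a marked pair of $P$, again by Lemma 9. These sites contribute at most $(\varepsilon\Lambda)^{-1}\sum_{(i,s)\in P}s$ in expectation. By (7), both contributions are $\mathrm O(\varepsilon\,\mathrm{Asg}^*+Q)$.

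Adding the cost (4) of the anchors, we obtain

$$\mathbb E[\mathrm{cost}(\mathrm{DEL})]\le\kappa\sum_i\mathbb E[\varphi_i]\,d_i^*+\mathrm O(\mathrm{Fac}^*+\varepsilon\,\mathrm{Asg}^*+Q).$$

By Lemma 7 and (6), $Q=\mathrm O(\varepsilon^{-4}\log(1/\varepsilon))\,\mathrm{Fac}^*+\mathrm O(\varepsilon)\,\mathrm{Asg}^*$.

In the deterministic version, $\varphi_i=3$. In the randomized version, $T_i$ does not depend on the marks and satisfies $s_i|T_i|\ge\Lambda f$. Step 3 therefore finds no marked pair with probability at most $e^{-1/\varepsilon}\le\varepsilon$. Hence $\mathbb E[\varphi_i]\le2+\varepsilon$. □

## 4 A Lower Bound on the Assignment Factor

We present the demands in batches. Each batch must be clustered before the algorithm learns which of its demands belong together.

**Theorem 3.** *For every $a\ge0$ and $\delta>0$, no randomized incremental algorithm has an $(a,3-\delta)$-guarantee. For uniform costs, none has an $(a,2-\delta)$-guarantee. In particular, the performance ratio is at least 3 and 2, respectively.*

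*Proof.* Fix integers $k$ and $m$. A *coloring* is an $m\times m$ matrix with entries in $[k]=\{1,\dots,k\}$. The metric has two kinds of points:

- a *hub* $(\omega,c)$ for each coloring $\omega$ and color $c\in[k]$;
- a *terminal* $(b,\pi,i)$ for all $b,i\in[m]$ and each $(b-1)\times m$ matrix $\pi$ over $[k]$.

The distance between $(\omega,c)$ and $(b,\pi,i)$ is 1 if $\pi$ consists of the first $b-1$ rows of $\omega$ and $\omega_{b,i}=c$. Otherwise it is 3. Distinct points of the same kind are at distance 2. These distances satisfy the triangle inequality. Every candidate costs $f=m^2/k^2$. For the first claim, the candidates are the hubs. For the second, all points are candidates.

Choose a coloring $\omega$ uniformly at random, and let $\omega_{<b}$ denote its first $b-1$ rows. For $b=1,\dots,m$, present the batch of demands $(b,\omega_{<b},i)$, $i\in[m]$. The *color* of such a demand is $\omega_{b,i}$. The $k$ hubs $(\omega,c)$ form a solution with $\mathrm{Fac}^*=m^2/k$ and $\mathrm{Asg}^*=m^2$.

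Suppose that an algorithm has the stated guarantee. Applying it to prefixes shows that the expected number of open facilities after any batch is at most $B=(a+3)k^2$.

Call a demand *close* if its final assignment cost is less than 2. A facility at a terminal has at most one close demand. Consider a facility at a hub $(\omega',c)$, and let $b$ be the first row in which $\omega'$ differs from $\omega$, with $b=m+1$ if there is none. This facility has no close demands from batches after $b$, and at most $m$ from batch $b$. All its other close demands have color $c$. Thus, after discarding at most $m$ demands per facility, the close demands of each facility have a single color.

At the end of batch $b$, the algorithm has partitioned this batch according to the assigned facilities. The partition is independent of row $b$ of $\omega$, and its parts are never split. Each part therefore contributes at most its largest color class to the remaining close demands.

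Condition on the partition. For a part of size $\ell$ with color counts $X_1,\dots,X_k$,

$$\mathbb E\max_cX_c\le\Bigl(\mathbb E\sum_cX_c^2\Bigr)^{1/2}\le\sqrt{\ell+\ell^2/k}\le\sqrt\ell+\ell/\sqrt k.$$

The expected number of parts is at most $B$. By the Cauchy–Schwarz and Jensen inequalities, each batch contributes at most $\sqrt{mB}+m/\sqrt k$ in expectation. Including the discarded demands, the expected number of close demands is at most $\eta m^2$, where

$$\eta=B/m+\sqrt{B/m}+1/\sqrt k.$$

The algorithm's expected cost is therefore at least $3(1-\eta)m^2$ if only hubs are candidates, and at least $2(1-\eta)m^2$ in the uniform case. The assumed guarantees bound it by $(3-\delta+a/k)m^2$ and $(2-\delta+a/k)m^2$, respectively. Choosing first $k$ and then $m$ sufficiently large gives a contradiction. □

## 5 Open Problems

The best performance ratio for arbitrary costs lies between 3 and 20, and its exact value remains open. It is also unknown whether the coefficient of $\mathrm{Fac}^*$ must grow as the assignment factor approaches its threshold. For deterministic algorithms with uniform costs, our bounds place this threshold between 2 and 3. Finally, it would be useful to match our guarantees without storing all the demands.

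## A Appendix

### A.1 The Proof of Lemma 4

Since $D_j=d_j^*+10e_j$, we must show that $10e_j-\frac{50}7Q_j\le10.41\,d_j^*$.

If $e_j\le d_j^*$, then $Q_j=0$ and the inequality holds. Assume from now on that $e_j>d_j^*$.

If $e_j\ge3d_j^*$, the active levels form the interval $[e_j/3,e_j)$. Then $Q_j=1.4\,e_j-d_j^*\ln3$, and

$$10e_j-\tfrac{50}7Q_j=\tfrac{50}7\,d_j^*\ln3\le8\,d_j^*.$$

Otherwise, $y=e_j/d_j^*$ lies in $(1,3)$, and the active levels form the interval $[d_j^*,e_j)$. Then $Q_j=\bigl(2.1(y-1)-\ln y\bigr)d_j^*$, and

$$10e_j-\tfrac{50}7Q_j=\bigl(15-5y+\tfrac{50}7\ln y\bigr)d_j^*.$$

The expression in parentheses is concave in $y$ and attains its maximum at $y=10/7$. Its value there is $\frac{55}7+\frac{50}7\ln\frac{10}7<10.41$. □
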